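# Raw Text Can Override a Treebank: Limits of Semi-Supervised Empirical Risk Minimization for Probabilistic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic grammar can be estimated by minimizing the log-loss on $m$ parsed sentences and $n$ raw sentences together. We show that this can fail even when the grammar is correctly specified and $m\to\infty$. We give a fixed 16-rule grammar, and a fixed distribution with exponentially decaying derivation probabilities, for which the trees alone yield an error-free parser. If $m\le c\log\log n$, the combined minimizer misparses 99% of sentences, with probability tending to one. The order $\log\log n$ is optimal under exponential decay, and becomes $\log n$ when derivation lengths may have polynomial tails. In both cases the worst-case number of trees required is linear in the number of rules. The results concern global minimizers and large $n$.

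## 1 Introduction

Parsed sentences are scarce and raw sentences are plentiful, so probabilistic grammars are often trained on both. Cohen and Smith [3] proved sample complexity bounds for empirical risk minimization (ERM) on each kind of data separately. Their estimator keeps rule probabilities above a threshold that shrinks with the sample size, and their analysis assumes exponential decay of derivation probabilities. The journal version [4] lists semi-supervised learning among its open problems, and considers minimizing a weighted sum of the two empirical risks. We ask whether this estimator keeps the supervised guarantee: does a treebank that suffices on its own still suffice after raw text is added?

Raw text is known to degrade estimates in practice [14]. The standard explanation is a misspecified model [5, 15]. For correct models, the classical results are positive. They cover identifiable mixtures [2], a fixed proportion of labeled data [6], and regular parametric families [18]. We show that, for a correct grammar, enough raw text can override any fixed number of trees, and we determine the rate at which the treebank must grow. We know of no earlier result that establishes this threshold.

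Our starting point is Hartigan's observation that the likelihood ratio of an overfitted mixture diverges [9]. The rate is $\log\log n$ for normal mixtures [13], and divergence also occurs for hidden Markov models [7]. Closest in spirit is the minimal $\log\log n$ penalty for order estimation [8]. This divergence does not by itself harm a parser, because the spurious component has vanishing weight. We arrange that it can be exploited only by changing how a constant fraction of sentences is parsed.

Our contribution is the resulting lower bounds. To show that they are sharp we also need an upper bound free of the $\log n$ factor that direct covering or bracketing arguments [1, 17] give. We assemble one from standard devices and claim no priority for it.

§2 fixes notation and assumptions. §3 defines the estimator and bounds likelihood ratios. §4 gives the main construction, and §5 the sample complexity results. §6 discusses remedies and limitations, and §7 concludes.

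## 2 Probabilistic Grammars

Let $\boldsymbol G$ be a context-free grammar with $N$ rules, at most $N_{\max}$ of which rewrite any one nonterminal. A parameter $\theta\in\Theta\subset\mathbb R^N$ assigns a multinomial to each nonterminal. For a finite derivation $z$, let $|z|$ be its number of rule applications and $h_\theta(z)$ the product of their probabilities. For a string $x$, let $h_\theta(x)$ be the sum of $h_\theta(z)$ over its derivations. The empty string is $\varepsilon$, and logarithms are natural.

We use the following assumptions on the data distribution $\mathbb P$.

- **(A1) Correct specification.** $\mathbb P=h_{\theta^*}$ for some $\theta^*\in\Theta$, and finite derivations have total probability one.
- **(A2) Bounded derivation length.** There is an $\alpha$ such that $|x|\le|z|\le\alpha|x|$ whenever $z$ derives $x$.
- **(A3) Exponential decay.** There are $L$ and $r,q<1$ such that $\mathbb P(z)\le Lr^{|z|}$ and $\Lambda(k)r^k\le q^k$, where $\Lambda(k)$ counts the derivations of length $k$.

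(A3) gives $\mathbb P(|z|>k)\le Lq^k/(1-q)$, and hence bounded expected rule counts. Thus (A2) and (A3) contain all the requirements of [3, §2]. Adding (A1) only strengthens a lower bound.

## 3 The Learning Setting

We observe independent derivations $z_1,\dots,z_m$ and strings $x_1,\dots,x_n$ from $\mathbb P$. Define
$$
\mathcal T(\theta)=\sum_{i=1}^m\log\frac{h_\theta(z_i)}{\mathbb P(z_i)},\qquad
\mathcal S(\theta)=\sum_{i=1}^n\log\frac{h_\theta(x_i)}{\mathbb P(x_i)}.
$$
Let $\Theta_\gamma$ be the set of parameters whose entries are all at least $\gamma$. For a weight $\lambda\in(0,1]$, a *semi-supervised ERM* is any
$$
\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta_\gamma}\ \mathcal T(\theta)+\lambda\mathcal S(\theta).
$$
The denominators do not affect the maximizers. Maximum likelihood is the case $\lambda=1$, $\gamma=0$. The *proper approximations* of [3] correspond to $\gamma=(m+n)^{-p}$ with $p>1$.

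In [3] the threshold is imposed after binarizing the multinomials. That feasible set is a product over nonterminals and contains $\Theta_\gamma$. The lower bounds in Theorems 5.2–5.4 use nothing else about it.

We measure error by squared Hellinger distances:
$$
H^2_{\rm tree}(\theta)=1-\sum_z\sqrt{h_\theta(z)\mathbb P(z)},\qquad
H^2_{\rm str}(\theta)=1-\sum_x\sqrt{h_\theta(x)\mathbb P(x)}.
$$
We call $1-H^2$ the *affinity*. The supervised excess risk $\mathbb E\log(\mathbb P(z)/h_\theta(z))$ is at least $2H^2_{\rm tree}$, so our lower bounds apply to it too.

The *parser* of $\theta$ returns a most probable derivation of its input, and fails if all derivations have probability zero. Its error is the $\mathbb P$-probability of not returning the true derivation. This exceeds the error of $\theta^*$ by at most twice the total variation distance, hence by at most $3H_{\rm tree}$.

### 3.1 Bounding Likelihood Ratios

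The next proof combines a low-degree truncation of the likelihood ratio (cf. [10]) with the classical Fekete–Auerbach choice of interpolation points.

**Lemma 3.1.** *Let $\Theta\subset\mathbb R^N$ be compact. For $\theta\in\Theta$, let $P_\theta$ be a distribution on a finite set whose probabilities are polynomials in $\theta$ of degree at most $\ell$, where $\ell\ge1$. Let $\xi_1,\dots,\xi_n$ be i.i.d. from $Q$. Put $\mathcal L(\theta)=\prod_iP_\theta(\xi_i)/Q(\xi_i)$ and $H^2(\theta)=1-\sum\sqrt{P_\theta Q}$. With probability at least $1-\delta$, for all $\theta$,*
$$
\log\mathcal L(\theta)+nH^2(\theta)\le2N\log(3000\ell)+2\log(13/\delta).
$$

*Proof.* Let $s=P_\theta/Q-1$ on the support of $Q$. Write $\mathcal L=\sum_ke_k$, where $e_k=\sum_{|I|=k}\prod_{i\in I}s(\xi_i)$ has degree at most $k\ell$ in $\theta$.

First fix $\theta$, and let $P_{\rm out}$ be the mass of $P_\theta$ outside the support of $Q$. Then
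$$
2H^2=\mathbb E(\sqrt{1+s}-1)^2+P_{\rm out},\qquad \mathbb Es=-P_{\rm out}.
$$
Since $\min(s^2,|s|)\le6(\sqrt{1+s}-1)^2$, each of $\mathbb E[s^2;s\le1]$, $\mathbb E[s;s>1]$ and $|\mathbb E[s;s\le1]|$ is at most $12H^2$. Let $s'$ be $s\mathbf 1\{s\le1\}$ minus its mean, and let $s''=s-s'$. Then $\mathbb Es'^2\le12H^2$ and $\mathbb E|s''|\le24H^2$.

Expand $e_k$ and group its terms by the set of indices carrying $s''$. Products of $s'$ over distinct index sets are orthogonal, so
$$
\mathbb E|e_k|\le\sum_{j=0}^k\frac{(24nH^2)^{k-j}}{(k-j)!}\left(\frac{(12nH^2)^j}{j!}\right)^{1/2}.
$$
Multiply by $e^k$, sum over $k$, and use the Cauchy–Schwarz bound $\sum_j(a^j/j!)^{1/2}\le\sqrt2e^a$. As $24e+12e^2<154$,
$$
\mathbb E|e_k(\theta)|\le2\exp(154nH^2(\theta)-k).\tag{1}
$$

Polynomials of degree at most $k\ell$ form a space of dimension
$$
D_k\le\big(e(1+k\ell/N)\big)^N\le\Gamma e^{k/1000},\qquad\Gamma=(3000\ell)^N.
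$$
Any nonempty compact set contains at most $D_k$ points $\theta_j$ such that $\sup|f|\le\sum_j|f(\theta_j)|$ on that set, for all these polynomials $f$. Indeed, take a basis of their restrictions, choose the points to maximize the absolute determinant of the evaluation matrix, and apply Cramer's rule.

Apply this to the shell $\{\theta:i-1\le nH^2(\theta)\le i\}$, for an integer $i\ge1$. Put $K=160i$ and $W=\sum_{k>K}\sup|e_k|$, with suprema over the shell. By (1),
$$
\mathbb EW\le\sum_{k>K}2D_ke^{154i-k}\le2\Gamma e^{-5i}.
$$
Interpolating $\sum_{k\le K}e_k$ gives $\sup\mathcal L\le\sum_j\mathcal L(\theta_j)+2D_KW$. The points are deterministic, and $\mathbb E\sqrt{\mathcal L(\theta_j)}=(1-H^2(\theta_j))^n\le e^{1-i}$. Therefore
$$
\mathbb E\sup\sqrt{\mathcal L}\le D_Ke^{1-i}+(2D_K\mathbb EW)^{1/2}\le5\Gamma e^{-0.84i}.
$$
Summing over shells gives $\mathbb E\sup_\Theta\sqrt{\mathcal L}\,e^{nH^2/2}\le13\Gamma$. Markov's inequality finishes the proof. $\square$

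Let $\ell(n)$ be the least integer $\ell\ge1$ with $\mathbb P(|z|>\ell)\le\delta/n$, and set
$$
\Phi(n)=2N\log(3000\alpha\ell(n))+2\log(20/\delta).
$$

**Proposition 3.2.** *Assume (A1) and (A2). Each of the following holds for all $\theta$ simultaneously, with probability at least $1-2\delta$:*
$$
\mathcal T(\theta)+\tfrac m2H^2_{\rm tree}(\theta)\le\Phi(m),\qquad
\mathcal S(\theta)+\tfrac n2H^2_{\rm str}(\theta)\le\Phi(n).
$$

*Proof.* Merge all strings longer than $\ell(n)$, together with nontermination, into one outcome $\bot$. The resulting probabilities have degree at most $\alpha\ell(n)$. With probability at least $1-\delta$ no sampled string is merged, so $\mathcal S$ is unchanged.

Let $H_0$ be the Hellinger distance after merging. Since $\sqrt{h_\theta(\bot)}\le\sqrt{\mathbb P(\bot)}+\sqrt2H_0$,
$$
H^2_{\rm str}\le H_0^2+\sqrt{h_\theta(\bot)\mathbb P(\bot)}\le2H_0^2+\frac{3}{2n}.
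$$
Now apply Lemma 3.1. The proof for trees is the same. $\square$

## 4 Overfitting Through a Shared Nonterminal

We build a grammar in which a nonterminal $X$ has two uses. In the first, its parameters affect the parse but can be changed without affecting the string distribution. The second is through a rule of true probability zero. This rule can fit noise in the raw text, but gains an unbounded amount only when the parameters of $X$ are far from their true values.

### 4.1 Constructing the Grammar

Fix $\rho=1/100$ and $\sigma=0.8\rho$. The *block grammar* has start symbol $T$ and 15 rules:

| rules | probabilities | true values |
|---|---|---|
| $T\to XY\,\#\,A\,\#\,M\,\#\,B\,\#$ | $1$ | $1$ |
| $X\to aX$, $bX$, $\varepsilon$ | $u_a,u_b,u_0$ | $0,\ 0,\ 1$ |
| $Y\to aA$, $bA$, $\varepsilon$ | $y_a,y_b,y_0$ | $\sigma,\ \sigma,\ 1-2\sigma$ |
| $A\to aA$, $bA$, $\varepsilon$ | $v_a,v_b,v_0$ | $\sigma,\ \sigma,\ 1-2\sigma$ |
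| $B\to aB$, $bB$, $\varepsilon$ | $\beta_a,\beta_b,\beta_0$ | $\rho^2,\ \rho^2,\ 1-2\rho^2$ |
| $M\to X$, $B$ | $t,\ 1-t$ | $0,\ 1$ |

A derivation with $k$ letters from $\{a,b\}$ has $|z|=k+7$, $|x|=k+4$ and $\mathbb P(z)\le\sigma^k$. Also $\Lambda(k)\le3^k$. So (A1)–(A3) hold with $\alpha=2$, $r=\sigma$, $q=3\sigma$ and $L=\sigma^{-7}$.

For $w\in\{a,b\}^*$, write $g_v(w)=v_0\prod_iv_{w_i}$, and let $\|v\|=v_a+v_b$. A string consists of four independent *fields*, each ending in $\#$. The first has the law $P_1$ of the yield of $XY$. The others have laws
$$
P_2=g_v,\qquad P_3=(1-t)g_\beta+tg_u,\qquad P_4=g_\beta.
$$
The true laws are $Q_1=Q_2=g_{v^*}$ and $Q_3=Q_4=g_{\beta^*}$.

For a letter $l$ we have $P_1(lw)=u_lP_1(w)+u_0y_lg_v(w)$. Hence the difference $F=P_1-g_v$ satisfies
$$
F(\varepsilon)=u_0y_0-v_0,\qquad F(lw)=u_lF(w)+d_l\,g_v(w),\qquad d_l=u_l+u_0y_l-v_l.\tag{2}
$$

### 4.2 Bounded and Unbounded Gains

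Call $\theta$ *safe* if $\|u\|\le0.9\rho$. The true parameter is safe.

**Lemma 4.1.** *As $n\to\infty$, $\sup_{\theta\text{ safe}}\mathcal S(\theta)$ is bounded in probability.*

*Proof.* Take $\delta=1/n$ in Proposition 3.2. With probability tending to one, every $\theta$ with $\mathcal S(\theta)\ge0$ has $H^2_{\rm str}=O(\log n/n)$. The string affinity is the product of the four field affinities. So, uniformly over such $\theta$,
$$
P_j(w)\to Q_j(w)\quad\text{for every }j\text{ and }w.\tag{3}
$$
Since $v_l=g_v(l)/g_v(\varepsilon)$, and likewise for $\beta$, we may restrict attention to safe $\theta$ with $\|v\|\le2\rho$ and $\|\beta\|\le0.9\rho$. Each $P_j$ then has total mass one. Put
$$
D=\max_j\max_{|w|\le1}|P_j(w)-Q_j(w)|.
$$
We show that $D$ controls the differences on all words. Below, $C$ and $c$ denote positive absolute constants.

Let $w$ have length $k$, with $k_a$ occurrences of $a$, and put $\mu(w)=1/\binom k{k_a}$. Let $\kappa\in\{0.9\rho,2\rho\}$. On the convex set $\|v\|\le\kappa$ we have $\prod_iv_{w_i}\le\kappa^k\mu(w)$. Deleting a letter multiplies $\mu$ by at most $k$. So the partial derivatives of $g_v(w)$ in $v_a,v_b$ are at most $C(k+1)^2\kappa^k\mu(w)$ in absolute value. Using $v_l=g_v(l)/g_v(\varepsilon)$ again, for $v,v'$ in this set,
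$$
|g_v(w)-g_{v'}(w)|\le C(k+1)^2\kappa^k\mu(w)\max_{|w'|\le1}|g_v(w')-g_{v'}(w')|.\tag{4}
$$

We claim that $|P_j(w)-Q_j(w)|\le CD\,E_j(w)$, where
$$
E_1=E_2=(k+1)^2(2\rho)^k,\qquad E_3=E_4=(k+1)^2(0.9\rho)^k\mu(w).
$$

- For $j=2,4$, this follows from (4).
- For $j=3$, write $P_3-Q_3=(1-t)(P_4-Q_4)+t(g_u-g_{\beta^*})$. On words of length at most one, the last term is at most $2D$ in absolute value. Because $\theta$ is safe, (4) multiplied by $t$ bounds it on all words.
- For $j=1$, we have $|F(w)|\le2D$ when $|w|\le1$, so $|d_l|\le5D$ by (2). Induction in (2) gives $|F(w)|\le CD(k+1)(2\rho)^k$. Finally, $P_1-Q_1=F+P_2-Q_2$.

Each sum $\sum_wE_j(w)/\sqrt{Q_j(w)}$ is finite. For $j=1,2$, the words of length $k$ contribute $O((k+1)^2(4\rho/\sqrt\sigma)^k)$, and $4\rho/\sqrt\sigma<1/2$. For $j=3,4$, they contribute $O((k+1)^30.9^k)$, since $\sum_{|w|=k}\mu(w)=k+1$.

Let $n_{j,w}$ count the sampled strings whose $j$th field is $w$. Its variance is at most $nQ_j(w)$, so
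$$
\Xi=\sum_{j,w}\frac{|n_{j,w}-nQ_j(w)|}{\sqrt n}\,\frac{E_j(w)}{Q_j(w)}
$$
has expectation bounded independently of $n$.

Put $s_{j,w}=P_j(w)/Q_j(w)-1$, so that $\mathcal S=\sum n_{j,w}\log(1+s_{j,w})$. Since $\sum_wQ_j(w)s_{j,w}=0$, we have $\sum n_{j,w}s_{j,w}\le CD\sqrt n\,\Xi$.

For the twelve pairs with $|w|\le1$, $s_{j,w}$ is bounded, so $\log(1+s)\le s-cs^2$. With probability tending to one, all twelve satisfy $n_{j,w}\ge nQ_j(w)/2$. Using $\log(1+s)\le s$ for the other pairs,
$$
\mathcal S(\theta)\le CD\sqrt n\,\Xi-cnD^2\le C^2\Xi^2/(4c).\qquad\square
$$

We next move outside the safe set. The proof uses the second-moment method for averaged likelihood ratios [11].

**Lemma 4.2.** *With probability tending to one as $n\to\infty$, there is a $\theta'$ with all entries at least $n^{-2/3}$ such that*
$$
\mathcal S(\theta')\ge\frac{\log\log n}{400}\qquad\text{and}\qquad h_{\theta'}(z)\ge\frac{\mathbb P(z)}{32}\ \text{ for all }z.
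$$

*Proof.* Let $K=(\log n)/10$, $\tau=(\log K)/16$ and $t=\sqrt{\tau/(nK)}$. For $\varphi$ in $I=[\pi/4-1/20,\pi/4+1/20]$, define $\theta_\varphi$ using this $t$ and
$$
(u_a,u_b)=\rho\sqrt{1-1/K}\,(\cos\varphi,\sin\varphi),\quad y_l=\frac{\sigma-u_l}{u_0},\quad v=v^*,\quad\beta=\beta^*.
$$
For large $n$ we have $0.6\rho\le u_l\le0.75\rho$, and all entries are at least $n^{-2/3}$.

We have $u_0y_0=1-2\sigma$, $u_0y_l\ge\sigma/16$ and $1-t\ge1/2$. A derivation in the support of $\mathbb P$ uses $X\to\varepsilon$ once, one rule for $Y$, and $M\to B$ once. This proves the bound on $h_{\theta_\varphi}(z)$ for every $\varphi$.

By (2), $P_1=Q_1$, so only the third field changes its law. Let $f_\varphi=g_u/g_{\beta^*}$, and let $w_1,\dots,w_n$ be the sampled third fields. Then
$$
\mathcal L_\varphi:=e^{\mathcal S(\theta_\varphi)}=\prod_i\big(1+t(f_\varphi(w_i)-1)\big),\qquad\mathbb E\mathcal L_\varphi=1.
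$$
Summing over the words of length $k$ gives
$$
\mathbb E[f_\varphi f_{\varphi'};\,|w|=k]=\frac{u_0u_0'}{\beta_0^*}\big((1-1/K)\cos(\varphi-\varphi')\big)^k,\tag{5}
$$
and the prefactor lies in $[0.97,1]$. Hence $\mathbb Ef_\varphi f_{\varphi'}\le\min\{K,3(\varphi-\varphi')^{-2}\}$. Also $\mathbb E\mathcal L_\varphi\mathcal L_{\varphi'}\le\exp(nt^2\mathbb Ef_\varphi f_{\varphi'})$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\varphi$ over $I$. Splitting at $|\varphi-\varphi'|=K^{-1/4}$,
$$
\mathbb E\bar{\mathcal L}^2\le20K^{-1/4}e^\tau+\exp(3\tau/\sqrt K)\longrightarrow1.
$$
Thus $\bar{\mathcal L}\to1$ in probability.

We now show that small values of $\mathcal L_\varphi$ cannot account for this average. If $|w|\le K$, then $f_\varphi(w)\le75^K\le\sqrt n$, so $|t(f_\varphi(w)-1)|\le1$. By (5), for large $n$,
$$
1-\mathbb E\sqrt{1+t(f_\varphi-1)}\ \ge\ \frac{t^2}{12}\mathbb E[(f_\varphi-1)^2;|w|\le K]\ \ge\ \frac{t^2}{12}\big(0.97(1-e^{-1})K-2\big)\ \ge\ \frac{t^2K}{24}.
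$$
So $\mathbb E\sqrt{\mathcal L_\varphi}\le e^{-\tau/24}$, and therefore $\mathbb E[\mathcal L_\varphi;\mathcal L_\varphi\le e^{\tau/24}]\le e^{-\tau/48}$. Averaging over $\varphi$ and applying Markov's inequality,
$$
\Pr\Big(\sup_\varphi\mathcal L_\varphi\le e^{\tau/24}\Big)\le\Pr(\bar{\mathcal L}<1/2)+2e^{-\tau/48}\longrightarrow0.
$$
Finally, $\tau/24\ge(\log\log n)/400$ for large $n$. $\square$

### 4.3 The Empirical Risk Minimizer

**Proposition 4.3.** *There is an absolute constant $c_0>0$ such that for every $\eta>0$ there is a $C_\eta$ with the following property. Suppose that*
$$
\lambda\log\log n\ge C_\eta,\qquad0\le m\le c_0\lambda\log\log n,\qquad\gamma\le n^{-2/3}.
$$
*Then, with probability at least $1-\eta$, every semi-supervised ERM for the block grammar is unsafe and has $\mathcal S(\hat\theta)\ge0$.*

*Proof.* Since $3\sqrt\sigma<1$, the quantity $\zeta=\log\sum_z\sqrt{\mathbb P(z)}$ is finite. Markov's inequality applied to $\prod_i\mathbb P(z_i)^{-1/2}$ shows that, with probability at least $1-\eta/3$,
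$$
-\sum_i\log\mathbb P(z_i)\le2\zeta m+2\log(3/\eta).
$$
Set $c_0=1/(1600(2\zeta+\log32))$. As $\lambda\le1$, a large $C_\eta$ forces $n$ to be large. Then the parameter $\theta'$ of Lemma 4.2 exists with probability at least $1-\eta/3$. It is feasible, and on these two events
$$
\sum_i\log h_{\theta'}(z_i)+\lambda\mathcal S(\theta')\ge\frac{\lambda\log\log n}{800}.
$$
The same inequality holds at $\hat\theta$. Since $\log h_{\hat\theta}(z_i)\le0$, we obtain $\mathcal S(\hat\theta)\ge(\log\log n)/800$. By Lemma 4.1, for large $C_\eta$ no safe parameter reaches this value, except with probability $\eta/3$. $\square$

## 5 Sample Complexity Results

We first state how many trees suffice.

**Theorem 5.1.** *Assume (A1), (A2) and $\gamma\le1/(2N_{\max})$. With probability at least $1-5\delta$, every semi-supervised ERM satisfies*
$$
mH^2_{\rm tree}(\hat\theta)+\lambda nH^2_{\rm str}(\hat\theta)\le2\Phi(m)+2\lambda\Phi(n)+\frac{4\alpha N_{\max}\gamma(m+n)\,\mathbb E|z|}{\delta},
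$$
*where the last term is zero if $\gamma=0$.*

*Proof.* In each multinomial, with $k$ outcomes say, replace each entry $\theta^*_i$ by $(1-k\gamma)\theta^*_i+\gamma$. The resulting $\theta^\circ$ is feasible, and $h_{\theta^\circ}(z)\ge e^{-2N_{\max}\gamma|z|}\mathbb P(z)$. By (A2) and Markov's inequality, with probability at least $1-\delta$,
$$
\mathcal T(\theta^\circ)+\lambda\mathcal S(\theta^\circ)\ge-2\alpha N_{\max}\gamma(m+n)\mathbb E|z|/\delta.
$$
The same holds at $\hat\theta$. Combine this with Proposition 3.2. $\square$

For a fixed grammar and distribution satisfying (A3), $\Phi(n)=O(\log\log n)$. Thus, for $\gamma\le1/(m+n)$, the estimator is consistent whenever $m/\log\log n\to\infty$.

### 5.1 Exponential Decay

The rate $\log\log n$ cannot be lowered.

**Theorem 5.2.** *For every $\eta\in(0,1)$ there are a grammar with 16 rules, a distribution satisfying (A1)–(A3), and a constant $c>0$ with the following properties.*

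1. *As $m\to\infty$, with probability tending to one, the maximum likelihood estimate from the trees alone has parser error zero.*
2. *Suppose that $\lambda\log\log n\to\infty$, $m\le c\lambda\log\log n$ and $\gamma\le1/(m+n)$. With probability tending to one, every semi-supervised ERM has parser error at least $1-\eta$ and $H^2_{\rm tree}\ge1-\eta$.*

*Proof.* Add to the block grammar a start rule $S\to T\cdots T$, with $R$ copies of $T$. The assumptions still hold, with $L=\sigma^{-7R-1}$.

The rules of positive true probability form an unambiguous grammar. With probability tending to one, these are exactly the rules seen in the treebank. This proves the first part.

The data amount to $Rm$ trees and $Rn$ strings of the block grammar. Take $c=c_0/R$ and apply Proposition 4.3. With probability tending to one, $\|\hat u\|>0.9\rho$ and (3) holds at $\hat\theta$. In particular, some letter $l$ has $\hat u_l>0.45\rho$.

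A first field equal to $l$ has two derivations. In the true one, $Y$ emits $l$. In the other, $X$ emits it, and this derivation receives the share
$$
\frac{\hat u_lP_1(\varepsilon)}{P_1(l)}\ge\frac{0.45\rho}{\sigma}-o(1)>\frac12.
$$
So the parser errs whenever some block has first field $l$. Each block does so independently, with probability $\sigma(1-2\sigma)>1/128$. The error is therefore at least $1-(127/128)^R$.

The event that $X$ yields $\varepsilon$ in all $R$ first fields has $\mathbb P$-probability one. Its mass under $h_{\hat\theta}$ is at most $(1-0.9\rho)^R$. By Cauchy–Schwarz, the affinity is at most $(1-0.9\rho)^{R/2}$. Taking $R$ large proves the second part. $\square$

The next result gives the dependence on grammar size and accuracy. It applies even when $n$ is only polynomial in $m$.

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following property. Let $J$ be a power of two. There is a grammar with $N=17J$ rules and $N_{\max}=3$ such that, whenever*
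$$
m\ge1,\qquad\lambda\log\log\frac n{m+N}\ge C,\qquad\gamma\le\frac1{m+n},
$$
*there is a distribution, depending on $m,n,\lambda$, for which:*

1. *(A1)–(A3) hold with $\alpha=2$, $r=\sigma$, $q=3\sigma$ and $L\le CN^7$.*
2. *With probability at least $0.9$, every semi-supervised ERM has*
$$
H^2_{\rm tree}(\hat\theta)\ge c\min\left\{1,\ \frac{\lambda N}{m}\log\log\frac n{m+N}\right\}.
$$
3. *An estimator that ignores the strings has expected supervised excess risk at most $3N/m$.*

*Proof.* Take $J$ copies of the block grammar, with disjoint nonterminals. The start symbol either emits a dummy terminal and stops, or enters a complete binary tree of nonterminals. Each step down this tree emits its direction as a bit, and the leaves are the start symbols of the copies. There are $2+2(J-1)+15J=17J$ rules.

Put $\nu=n/(m+N)$ and $V=\lambda\log\log(\nu/2)$. Under $\mathbb P$ the bits are fair, and each copy is entered with probability
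$$
\omega=\min\{1/J,\ c_0V/(100m)\}.
$$
Inside each copy, use the true values of §4.1. Part 1 holds with $L=\sigma^{-8-\log_2J}$.

Let $m_j,n_j$ count the trees and strings that enter copy $j$. For large $C$ we have $c_0V\ge100$, so $n\omega\ge\nu$. By the inequalities of Chebyshev and Markov, each of the events $n_j<\nu/2$ and $m_j>c_0V$ has probability at most $0.01$.

A string reveals its copy. The objective is therefore a sum of terms in disjoint sets of parameters, and a maximizer maximizes the term of each copy. Apply Proposition 4.3 conditionally on the counts, with $\eta=0.01$. Each copy is unsafe at every maximizer with probability at least $0.97$. By Markov's inequality, at least half the copies are unsafe with probability at least $0.9$.

An unsafe copy has squared tree affinity at most $1-0.9\rho$, as in the previous proof. Cauchy–Schwarz over the choice of copy gives
$$
(1-H^2_{\rm tree})^2\le1-0.9\rho\,\omega J/2.
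$$
This proves part 2.

For part 3, estimate each multinomial by add-one smoothing, using only the first expansion of its nonterminal in each leftmost derivation. With $j$ observations and $k$ outcomes, $\mathbb E[\theta^*_i/\hat\theta_i]\le(j+k)/(j+1)$. By Jensen's inequality, the expected KL divergence is at most $(k-1)/(j+1)$.

If the nonterminal occurs in a tree with probability $p_0$, then $\mathbb E[1/(j+1)]\le1/(mp_0)$. In this grammar its expected number of expansions is at most $3p_0$. The excess risk is the sum of the KL divergences weighted by these expected counts, so its expectation is at most $3N/m$. $\square$

Take $\lambda=1$ and $n\ge(m+N)^2$, with $n$ sufficiently large. Theorems 5.1 and 5.3 then match. Over grammars with $N_{\max}\le3$ and distributions satisfying part 1, the worst-case $H^2_{\rm tree}$ of semi-supervised ERM, at constant confidence, is
$$
\Theta\left(\min\left\{1,\frac{N\log\log n}{m}\right\}\right).
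$$

### 5.2 Polynomial Tails

If the tail of $|z|$ decays polynomially, then $\Phi(n)=O(N\log n)$. This order is also attained, so removing (A3) can increase the required treebank exponentially.

**Theorem 5.4.** *Fix $J\ge70$ and $0<\Delta\le1/8$. There are a grammar with $4J+11$ rules and a distribution satisfying (A1), (A2) and $\mathbb P(|z|>k)=O(k^{-1/2})$, with the following property. If*
$$
\lambda=1,\qquad\gamma\le\frac1{m+n},\qquad1\le m\le\frac{J\log n}{160\Delta^2},
$$
*then, with probability tending to one as $n\to\infty$, every semi-supervised ERM has $H^2_{\rm tree}\ge\Delta^2/4$.*

*Proof.* Use the rules
$$
\begin{gathered}
S\to FM,\qquad F\to W\mid W',\qquad W\to a\mid b,\qquad W'\to a\mid b,\\
M\to Z\#Z\mid C_1\mid\dots\mid C_J,\qquad Z\to ZZ\mid a\mid b,\qquad C_j\to WC_j\mid C_jW\mid\#.
\end{gathered}
$$
(A2) holds with $\alpha=3$. Let $u$ denote the probability of $W\to a$. Under $\mathbb P$:

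- $F$ and the $C_j$ choose their rules uniformly.
- $W$ and $W'$ emit $a$ with probabilities $\frac12+2\Delta$ and $\frac12-2\Delta$.
- $M$ always chooses $Z\#Z$, and $Z$ has probabilities $(\frac12,\frac14,\frac14)$.

The nonterminal $Z$ generates a critical binary tree. It yields $i$ letters with probability $p_i=\mathrm{Cat}_{i-1}2^{1-2i}\asymp i^{-3/2}$, where $\mathrm{Cat}$ denotes the Catalan numbers. Given $i$, the letters are independent and fair.

Call the yield of $M$ the *body* of the sentence. It has *shape* $(i,i')$ if there are $i$ letters before $\#$ and $i'$ after it. With $k=i+i'$, its true probability is $Q(w)=p_ip_{i'}2^{-k}$.

*Step 1: a competitor with $u=1/2$.* Let $K=n^{5/6}$. A body has $i,i'\in[K,2K]$ with probability $\Theta(1/K)$. So, with probability tending to one, the raw sample contains $J$ such bodies. If the $j$th has shape $(i,i')$, give $C_j$ the probabilities $(i,i',1)/(k+1)$. By Stirling's formula, $C_j$ produces that shape with probability
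$$
\binom ki\frac{i^i\,i'^{\,i'}}{(k+1)^{k+1}}=\Omega(K^{-3/2}).
$$
Give each rule $M\to C_j$ probability $1/n$, make $W$ and $W'$ fair, and keep the true values for $F$ and $Z$. This $\theta'$ is feasible for large $n$.

Each selected sentence has likelihood ratio $\Omega(K^{3/2}/n)=\Omega(n^{1/4})$. Every other sentence has ratio at least $1-J/n$. Thus $\mathcal S(\theta')\ge(J/4)\log n-O(J)$.

Apart from $m\log(1-J/n)$, the quantity $\mathcal T(\theta')$ is a sum of $m$ bounded i.i.d. terms. Their mean is $-\mathrm{KL}(\frac12+2\Delta\,\|\,\frac12)\ge-16\Delta^2$. Hence
$$
\mathcal T(\theta')+\mathcal S(\theta')\ge\left(\frac J4-\frac J{10}-o_P(1)\right)\log n\ge(10.5-o_P(1))\log n.\tag{6}
$$

*Step 2: parameters with $|u-1/2|\ge\Delta$.* Call a body *long* if $k>\log^2n$. Merge long bodies and nontermination into $\bot$, keeping the first letter of the sentence. By Lemma 3.1, the supremum of the merged log-likelihood ratio is $O_P(\log\log n)$. It remains to bound the ratio for the long bodies, conditioned on $\bot$. Their conditional law under $\theta$ is a mixture of the conditional laws of $Z\#Z$ and the $C_j$.

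Let $k_a,k_b$ be the letter counts of a body. By Hoeffding's inequality, with probability tending to one every sampled long body has $|k_a-k_b|\le\Delta^2k$. For such a body, the conditional probability under any $C_j$ is at most
$$
u^{k_a}(1-u)^{k_b}\le\left(\frac{1-4\Delta^2}4\right)^{(1-\Delta^2)k/2}\le2^{-k}e^{-\Delta^2k}\le\frac{Q(w\mid\bot)}n.
$$
The last step holds for large $n$, since $Q(w)=\Omega(k^{-3}2^{-k})$.

The conditional likelihood ratio is therefore at most $\prod_i(f_\theta(w_i)+1/n)$, taken over the long bodies. Here $f_\theta$ is the ratio of the conditional law of $Z\#Z$ under $\theta$ to $Q(\cdot\mid\bot)$, or zero if that component gives $\bot$ no mass. The Catalan factors cancel, so $f_\theta(w)=c_\theta a_\theta^{k_a}b_\theta^{k_b}$ for suitable coefficients.

Condition on which bodies are long, and let $I$ be a subset of them. The product $\prod_{i\in I}f_\theta(w_i)$ has expectation at most one. It depends on the data only through the two total letter counts. At each value of these counts it is thus at most the reciprocal of that value's probability, for every $\theta$.

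Let $\mathcal E$ be the event that the bodies contain at most $n^4$ letters in all. A union bound shows that $\Pr(\mathcal E)\to1$. Summing over the possible counts,
$$
\mathbb E\Big[\sup_\theta\prod_{i\in I}f_\theta(w_i);\ \mathcal E\Big]\le(n^4+1)^2.
$$
Expanding over subsets $I$ gives
$$
\mathbb E\Big[\sup_\theta\prod_i(f_\theta(w_i)+1/n);\ \mathcal E\Big]\le e(n^4+1)^2.
$$
So this supremum is at most $n^9$ with probability tending to one.

Finally, $\sup_\theta\mathcal T(\theta)=O_P(\log(m+1))=o_P(\log n)$ by Proposition 3.2. Uniformly over $|u-1/2|\ge\Delta$, therefore,
$$
\mathcal T(\theta)+\mathcal S(\theta)\le(9+o_P(1))\log n.\tag{7}
$$

*Step 3: the minimizer.* By (6) and (7), $|\hat u-1/2|<\Delta$, so $|\hat u-u^*|>\Delta$. The squared affinity of the two multinomials for $W$ is then at most $1-\Delta^2$. Marginalizing to the subtree under $F$ and applying Cauchy–Schwarz gives $(1-H^2_{\rm tree})^2\le1-\Delta^2/2$. $\square$

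### 5.3 Coarser Approximations

One might try to prevent overfitting by raising the threshold $\gamma$. In the worst case this is far more harmful.

**Proposition 5.5.** *There are a five-rule grammar and a distribution satisfying (A1)–(A3) such that, if $\lambda=1$, $\gamma\le1/4$ and $1\le m\le n\gamma/4$, every semi-supervised ERM has parser error one.*

*Proof.* Take $S\to A\mid B$, $A\to a\mid b$ and $B\to a$. Let $\mathbb P$ put all its mass on $S\Rightarrow A\Rightarrow a$. Write $u,v$ for the probabilities of $S\to A$ and $A\to b$. The objective is
$$
m\log u+m\log(1-v)+n\log(1-uv),
$$
so $\hat v=\gamma$. Its derivative in $u$ is then negative for $u\ge m/(n\gamma)$. Hence $\hat u\le1/4$, and the parser chooses $B$. $\square$

For $\gamma=(m+n)^{-p}$ with $0<p<1$, order $n^{1-p}$ trees are therefore necessary. By Theorem 5.1 they also suffice.

| derivation lengths | threshold $\gamma$ | trees required |
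|---|---|---|
| bounded under $\mathbb P$ | at most $1/(m+n)$ | $O(1)$ |
| exponential decay | at most $1/(m+n)$ | $\Theta(\log\log n)$ |
| polynomial tails | $0$ | $\Theta(\log n)$ |
| exponential decay | $(m+n)^{-p}$, $0<p<1$ | $\Theta(n^{1-p})$ |

Table 1: Trees needed by semi-supervised ERM with $\lambda=1$ for a small fixed Hellinger error at fixed confidence, as $n\to\infty$. Each order is the worst case over fixed grammars and distributions satisfying (A1) and (A2).

## 6 Discussion

Down-weighting unlabeled data is a familiar response to misspecification [16]. Our results show that it can be necessary under a correct model, and they give the weight. Assume (A1)–(A3) and $\gamma\le1/(m+n)$. If $\lambda=O(1/\log\log n)$, Theorem 5.1 bounds the tree error independently of $n$. If $\lambda\log\log n\to\infty$, Theorem 5.2 shows that every fixed number of trees is eventually overridden.

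A length cutoff is another remedy. Suppose that all raw sentences longer than $\ell$ are merged into one outcome, and take $\gamma=0$. Lemma 3.1 applies directly, so in the bound on tree error, $\Phi(n)$ becomes $O(N\log(2\alpha\ell)+\log(1/\delta))$ for every $n$. This is close to the practice of dropping long sentences [12], which Cohen and Smith relate to their own bound.

Our examples have several limitations. The constants are small and unoptimized, so we make no claim about the size of the effect on existing corpora. The theorems concern global minimizers and do not describe local runs of EM. Each example also contains rules of true probability zero.

The unsupervised bound of [3] limits the number of derivations per string. In Theorem 5.2, each sampled sentence has only polylogarithmically many derivations in $n$, with high probability, but ambiguity is unbounded over all strings. We leave open whether order $\log\log n$ trees can be necessary for a fixed grammar of bounded ambiguity, under (A1)–(A3) with $\gamma\le1/(m+n)$.

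## 7 Conclusion

The supervised guarantee for empirical risk minimization does not survive the addition of arbitrarily much raw text at a fixed weight, even when the grammar is correct. In the worst case the treebank must grow as $\log\log n$ under exponential decay, and as $\log n$ under polynomial tails. Both orders are attained by fixed grammars and fixed distributions.
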